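# A forward-backward algorithm with inertial and correction terms and restarted linesearch can cycle on a strongly monotone variational inequality

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kesornprom, Cholamjiak and Suantai proposed a double forward-backward algorithm with inertia, two correction terms and a restarted linesearch for convex minimization. We study how far its convergence extends when the gradient is replaced by a monotone Lipschitz operator. For every constant inertia in $(-1,0]$, every correction parameter in $(0,1)$ and all linesearch parameters, we construct a strongly monotone Lipschitz variational inequality over a half-space of $\mathbb R^5$ on which the algorithm cycles. On every non-affine closed convex set of finite dimension at least five, some such operator makes it fail from an open set of initial points. In contrast, if the correction parameter is at least $2/3$, the algorithm converges weakly from feasible initial points on all solvable monotone Lipschitz problems over affine sets. It does so over all closed convex sets if, in addition, the tolerance is small and each search starts at the previous stepsize.

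2020 *Mathematics Subject Classification.* 47J20; 47H05; 65K15.

*Key words and phrases.* variational inequality; linesearch; inertial method; correction term; counterexample.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $B:H\to H$ be monotone and Lipschitz continuous. We consider the variational inequality

$$\text{find }x^*\in C\text{ such that }\langle Bx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C,\tag{1.1}$$

whose solution set we write as $\Omega$. When $B=\nabla f$, this is the minimization of a convex function over $C$. The forward-backward iteration $x_{n+1}=P_C(x_n-\lambda Bx_n)$ then converges weakly for small $\lambda$ if $\Omega\neq\emptyset$. For general monotone $B$ it can diverge.

In 2000, Tseng [13] repaired this failure with an additional forward step. His linesearch returns to a fixed trial stepsize at each iteration and compares only values of $B$. Bello Cruz and Nghia [4] used a search of this kind for convex minimization. Izuchukwu et al. [7] added an inertial term and two correction terms to the proximal point method for monotone inclusions.

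In 2026, Kesornprom et al. [8] combined these terms with two forward-backward steps that share one restarted linesearch. They gave a weak convergence theorem for convex minimization when the stepsizes are bounded away from zero. Their algorithm uses no function values, so its projection version applies without change to (1.1).

There is good reason to expect convergence there. Without inertia, their scheme is the Lookahead method with two inner steps. Pethick et al. [10] proved that this method, with a suitable fixed stepsize and enough averaging, solves unconstrained monotone Lipschitz problems. Ha and Kim [6] had treated bilinear games, and Sanyal et al. [12] study the unprojected method with more inner steps, again with a fixed stepsize. On the negative side, Muñoz García and Roldán [9] showed that a linesearch of Tseng's type may fail to terminate in the forward-reflected-backward method.

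We exhibit a different obstruction. In our example the operator is strongly monotone, there is one linear constraint, every search terminates, and only three stepsizes occur. Nevertheless the algorithm cycles, however small the linesearch tolerance is. Two complementary results show that, for suitable parameters, such an example needs both the boundary of $C$ and the restarts. Building a cycle first and interpolating a problem afterwards is the approach of Goujaud et al. [5], and our extension of finite operator data follows Ryu et al. [11].

Section 2 collects the tools, and Section 3 contains the counterexample. Section 4 gives the convergence results and a characterization of the admissible constraint sets. Section 5 concludes.

## 2. PRELIMINARIES

We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone. If $0\in C$, the tangent cone at $0$ is $\mathcal T=\overline{\bigcup_{t>0}tC}$. For every $x\in H$,

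$$\|P_{tC}x-P_{\mathcal T}x\|^2\le \operatorname{dist}(x,tC)^2-\operatorname{dist}(x,\mathcal T)^2\to0\qquad(t\to\infty).\tag{2.1}$$

**Lemma 2.1.** [3, 14]

(i) *The operator $B+N_C$ is maximal monotone. Its graph is sequentially closed for weak convergence of points and strong convergence of values.*

(ii) *If $\Omega\ne\emptyset$, $\|x_n-x^*\|$ converges for every $x^*\in\Omega$, and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(iii) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Throughout, $\beta\in[0,1)$, $\delta\in(0,1)$, $\tau=1-\delta$ and $\gamma=\tau/(1+\beta)$, and $0^0=1$. We need the scalar recursion

$$w_j=(1-\beta)z_j+\beta z_{j-1},\qquad z_{j+1}=\chi w_j,\qquad \chi=\delta+\tau(1-\kappa)^2.\tag{2.2}$$

Its characteristic polynomial is $X^2-\chi((1-\beta)X+\beta)$. The roots $r(\kappa),\tilde r(\kappa)$ are distinct and analytic in a complex neighbourhood of $[0,1]$. They satisfy

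$$r(0)=1,\quad r'(0)=-2\gamma,\quad \tilde r(0)=-\beta,\qquad -r<\tilde r\le0<r<1\ \text{ on }(0,1].$$

**Lemma 2.2.**

(i) *For integers $m\ge1$ and $l$, the function $r(\kappa)^m(1-\kappa)^l$ is not identically $1$.*

(ii) *If $0<\kappa<1$ and $z_0=z_{-1}=1$, then $(1-\kappa)^{2j}\le w_j\le1$, and $w_j/r^j$ has a positive limit.*

(iii) *For complex $\kappa$ near $0$, we have $w_j=cr^j+\tilde c\,\tilde r^{\,j}$, where $c,\tilde c$ are continuous in $(\kappa,z_0,z_{-1})$. At $\kappa=0$,*

$$c=\frac{z_0+\beta z_{-1}}{1+\beta},\qquad \tilde c=-\frac{\beta^2(z_0-z_{-1})}{1+\beta}.$$

*Proof.* For (i), let $\kappa\uparrow1$ and use $0<r(1)<1$. The bounds in (ii) follow by induction from $(1-\kappa)^2\le\chi\le1$. The coefficient of $r^j$ is positive because every $w_j$ is positive and $-r<\tilde r\le0$. Part (iii) is the solution formula for (2.2). □

## 3. MAIN RESULTS

We work under the following assumptions.

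- **(I)** $C\subset H$ is nonempty, closed and convex.
- **(II)** $B:H\to H$ is monotone and $L$-Lipschitz continuous, and $\Omega\ne\emptyset$.

The next scheme is [8, Algorithm 3.2], with constant inertia and with $B$ in place of $\nabla f$.

**Algorithm 3.1.** Choose $w_{-1},w_0,x_0,x_1\in H$, $\sigma>0$, $\rho,\mu,\delta\in(0,1)$ and $\alpha\in(-1,0]$. For $n\ge1$:

**Step 1.** Set
$$w_n=x_n+\alpha(x_n-x_{n-1})+\delta(1+\alpha)(w_{n-1}-x_n)-\alpha\delta(w_{n-2}-x_{n-1}).$$

**Step 2.** Set
$$y_n=P_C(w_n-\lambda_nBw_n),\qquad x_{n+1}=P_C(y_n-\lambda_nBy_n),$$
where $\lambda_n$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which

$$\lambda_n\big(\|Bw_n-By_n\|+\|By_n-Bx_{n+1}\|\big)\le\frac\mu2\big(\|w_n-y_n\|+\|y_n-x_{n+1}\|\big).\tag{3.1}$$

Stop if $y_n=w_n$ or $x_{n+1}=y_n$, in which case $y_n\in\Omega$.

**Remark 3.1.** Put $\beta=-\alpha$, $\theta=\mu/2$ and $z_n=\delta w_{n-1}+\tau x_n$. As observed in [8], we have $\lambda_n\ge\min\{\sigma,\rho\theta/L\}$, and Step 1 becomes

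$$w_n=(1-\beta)z_n+\beta z_{n-1},\qquad z_{n+1}=\delta w_n+\tau x_{n+1}.\tag{3.2}$$

We call $(z_n,z_{n-1})$ the *state*, and $w_n,y_n,x_{n+1}$ the *points* of iteration $n$.

**Theorem 3.1.** *Let $\sigma>0$, $\rho,\mu,\delta\in(0,1)$ and $\alpha\in(-1,0]$ be arbitrary. Let $C$ satisfy* (I)*, and suppose that its tangent cone at some point is a half-space of a closed subspace of dimension at least five. Then there are a strongly monotone Lipschitz operator $B:H\to H$ and an open set of initial data in $H^4$, meeting $C^4$, from which:*

(i) *Algorithm 3.1 never stops, and $\{\lambda_n\}$ is periodic with three values;*

(ii) *$\{x_n\}$ is bounded and does not converge weakly;*

(iii) *no subsequence of $\{x_n\}$ converges weakly to the unique solution of* (1.1).

*If $C$ is a half-space of $H=\mathbb R^5$, one of these runs is periodic.*

*Proof.* By rescaling $B$, we may take $\sigma=1$. We first construct a periodic run with points $(\zeta,p)\in\mathbb C\times\mathbb R^2$. The norm and the constraint are

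$$\|(\zeta,p)\|^2=|\zeta|^2+h\varepsilon|p|^2,\qquad \varphi(p):=\langle\nu,p-p_0\rangle\ge0,\qquad p_0=(-1,1).$$

One period has five phases. At their points we prescribe the following values.

| Phase | Iterations | Stepsize | Value $B_0(\zeta,p)$ |
|---|---|---|---|
| 1 | $1$ | $1$ | $(M\zeta,\ p-p_0)$ |
| 2 | $K$ | $\varepsilon$ | $(M\zeta,\ Ap/\varepsilon)$ |
| 3 | $1$ | $1$ | $(M\zeta,\ \nu/\varepsilon+p-q)$ |
| 4 | $J_1$ | $\ell$ | $(M\zeta,\ \nu/\varepsilon+(p-q)/\ell)$ |
| 5 | $J-J_1$ | $\ell$ | $(M\zeta,\ (p-p_0)/\ell)$ |

There is one exception. At the point $w$ of phase 3, called the *exceptional point* $(\zeta_*,p_*)$, the first component is $\zeta_*-Y_1$. The constants will be chosen in the order

$$(M,Y_1,h),\quad A,\quad(K,\nu),\quad q,\quad(\ell,J_1,J),\quad\varepsilon,$$

with $\varepsilon<\ell<1$ powers of $\rho$.

The idea is as follows. The coordinate $\zeta$ spirals slowly inward and regains its radius at the exceptional point. The change of value there is too small for (3.1) to detect, but by itself it would violate monotonicity. Phase 2 therefore lifts $w$ off the boundary. The large normal component $\nu/\varepsilon$ then restores monotonicity, and the projection discards it.

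**Step 1. A figure in the plane.** Let $b>0$ be small, $\eta=b^{3/2}$, $a\in[0,b^2]$ and $M=a-ib$. Define

$$W_0=1,\qquad Y_0=1-M,\qquad Y_1=(1+\eta-M)W_1,$$
$$X_k=(1-M)Y_k,\qquad W_{k+1}=W_k+\gamma(X_k-W_k)\qquad(k=0,1).$$

The segment
$$I_k=\{W_k+t(X_k-W_k):\ \tau(1-\beta)\le t\le\tau\}$$
contains $W_{k+1}$. Up to errors $O(b^2)$, uniformly in $a$,

$$Y_0=1+ib,\quad X_0=1+2ib,\quad Y_1/W_1=1+\eta+ib,\quad X_1/W_1=1+\eta+2ib.\tag{3.3}$$

Thus $|W_2|=1+\gamma\eta+O(b^2)$ and $\arg W_2=4\gamma b+O(b^2)$. Put $T=(2\pi-\arg W_2)/b$. The quantity $aT-\log|W_2|$ is negative at $a=0$ and positive at $a=b^2$. Fix $a>0$ at which it vanishes. The spiral

$$\Sigma(t)=e^{-Mt}W_2,\qquad0\le t\le T,$$

is then a simple arc ending at $1$.

We claim that, for small $b$,

$$\{Y_0,X_0\},\ \ I_0,\ \ \{Y_1,X_1\},\ \ I_1\cup\Sigma\ \text{ are pairwise disjoint, and }\ I_1\cap\Sigma=\{W_2\}.\tag{3.4}$$

The first two sets are disjoint because $\tau<1$ and $(X_0-1)/(Y_0-1)=2-M$ is not real. Both lie in the open upper half-plane and have moduli $1+O(b^2)$. The part of $\Sigma$ in that half-plane has modulus at least $|W_2|^{1/2}$, and all of $\Sigma$ has modulus at most $|W_2|$. The moduli on $I_1$ are $1+t\eta+O(b^2)$, while those of $Y_1,X_1$ are $1+\eta+O(b^2)$. This proves the disjointness.

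Both modulus and argument increase strictly along $I_1$. Its points before $W_2$ have arguments in $(0,\arg W_2)$, and those after $W_2$ have moduli above $|W_2|$. Neither kind lies on $\Sigma$, so (3.4) holds.

By (3.3), there is also $T_1\in(0,T)$ such that

$$\operatorname{Re}(\zeta/W_1)>1\quad\text{on }\{Y_1,X_1\}\cup I_1\cup\Sigma([0,T_1]).\tag{3.5}$$

Fix $b$ so small that, in addition, all these sets lie in $\{1/2<|\zeta|<2\}$ and

$$|M|<\theta/2,\qquad |X_0-1|<1/2,\qquad \eta|W_1|<\min\{1/4,\ \tfrac\theta2|W_1-Y_1|\}.$$

Choose $d_0>0$ smaller than the distance from $I_0$ to the other three sets in (3.4), and put $h=ad_0^2$.

**Step 2. The coordinate $\zeta$.** Let $J_1=\lfloor T_1/(2\gamma\ell)\rfloor$ and $J=\lfloor T/(2\gamma\ell)\rfloor$. In this coordinate, an iteration with stepsize $\lambda$ consists of (3.2) and

$$y=(1-\lambda M)w,\qquad x=(1-\lambda M)y,$$

except that $y=Y_1$ in phase 3. These rules also make sense for $\varepsilon=0$, which we assume for now.

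Suppose that an iteration starts from a state $(W,W)$ and produces $x=X$. By Lemma 2.2(iii), subsequent iterations with stepsize zero have

$$w_j=W+\gamma\big(1-(-\beta)^{j+2}\big)(X-W).\tag{3.6}$$

The coefficient of $X-W$ lies in $[\tau(1-\beta),\tau]$. Moreover, $r(\ell M)^j-e^{-2\gamma\ell jM}\to0$ uniformly for $j\le J$ as $\ell\to0$.

One period acts on the state at the start of phase 1 by an affine map of $\mathbb C^2$. By Lemma 2.2(iii), as $K\to\infty$ and $\ell\to0$, this map converges to an affine map with values in the diagonal. On the diagonal the limit is

$$W\longmapsto\frac{(1-\gamma)W_1W+\gamma X_1}{W_2},$$

which is a contraction fixing $1$. Hence, for large $K$ and small $\ell$, the period map has a unique fixed point, and this point tends to $(1,1)$. We take the resulting periodic run. For fixed $K$ and $\ell$, it extends continuously to small $\varepsilon>0$.

At $\varepsilon=0$, as $K\to\infty$ and $\ell\to0$, the points of the five phases approach, uniformly and respectively,

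$$\{1,Y_0,X_0\},\quad I_0,\quad\{W_1,Y_1,X_1\},\quad I_1\cup\Sigma([0,T_1]),\quad\Sigma([T_1,T]).$$

Write the exceptional value as $\zeta_*-Y_1=M\zeta_*-e$, so that $e\to\eta W_1$. For every large $K$ and all sufficiently small $\ell$, the first coordinates have the following properties at $\varepsilon=0$.

- **(A1)** Points of phase 2 are farther than $d_0$ from the nonexceptional points of the other phases.
- **(A2)** All points satisfy $1/2<|\zeta|<2$, and $|e|<\min\{1/4,\frac\theta2|\zeta_*-Y_1|\}$. Also $\langle e,\zeta-\zeta_*\rangle>0$ at the nonexceptional points of phases 3 and 4.
- **(A3)** In iteration $j=0,\dots,K-1$ of phase 2, $|\zeta-\zeta_*|\le\beta^j$.
- **(A4)** For some $N$ independent of $\ell$, nonexceptional points from two different phases among 1, 3, 4, 5 are at least $\ell^N$ apart.

Properties (A1) and (A2) follow from Step 1. Property (A3) follows from Lemma 2.2(iii), since $|\tilde c|<1/2$ in phase 2.

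To prove (A4), number the iterations of phases 4 and 5 by $0,\dots,J-1$, and give the point $w$ of phase 1 the index $J$. By (3.4), we need only compare points with indices $j<j'$, where $j'\ge J_1$.

If $j\le J_1/2$, their distance is bounded below, because $I_1\cup\Sigma([0,T_1/2])$ and $\Sigma([T_1,T])$ are disjoint. Otherwise the terms in $\tilde r$ are exponentially small in $1/\ell$, and the quotient of the main terms is

$$r(\ell M)^m(1-\ell M)^l=\exp\big(-(2\gamma m+l)\ell M+O(m\ell^2)\big),\qquad m=j'-j,\quad|l|\le2.$$

For $m\ge2/\gamma$ its modulus is at most $e^{-a\ell}$. For each of the finitely many other pairs $(m,l)$, its difference from $1$ is analytic in $\ell$ and, by Lemma 2.2(i), vanishes to finite order at $0$. This proves (A4).

**Step 3. The coordinate $p$.** Choose $\kappa_1\in(0,\theta)$ with $(1-\kappa_1)^2\ge\beta$. Write $r_k=r(\kappa_k)$. By Lemma 2.2(i), we can choose $\kappa_2\in(0,\theta)$, small and outside a countable set, such that

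$$r_2^2>r_1,\qquad r_2^m\ne(1-\kappa_2)^l\quad(m\ge1,\ l=0,1,2).\tag{3.7}$$

Put $A=\operatorname{diag}(\kappa_1,\kappa_2)$. First run phase 2, that is, $y=(I-A)w$ and $x=(I-A)y$, from the state $(p_0,p_0)$. Denote the successive values of $w$ by $p_j=(-\omega_j,\omega_j')$, $0\le j\le K$. The points of iteration $j<K$ are

$$p=(-p',p'')=(I-A)^lp_j,\qquad l=0,1,2.$$

By Lemma 2.2(ii), $0<p',p''\le1$, $\ p'>\beta^j/4$ and $\omega_K=O(r_1^K)$.

There is $c_1>0$ such that, for large $K$, all these points satisfy $|p''-\omega_K'|\ge c_1r_2^K$. Indeed, $p''/\omega_K'\ge2$ once $K-j$ exceeds a fixed number. For each remaining value $m=K-j$, this ratio tends to $r_2^{-m}(1-\kappa_2)^l\ne1$.

Set
$$\nu=Ap_K+(4/h,0),\qquad \nu^\perp=(\nu_2,-\nu_1).$$
Then $\nu_2>0$, and $\nu\to(4/h,0)$ as $K\to\infty$. Fix $K$ large enough for Step 2 and for the following inequalities, the first of which uses (3.7):

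$$h\langle\nu-Ap,p_K-p\rangle\ge h\kappa_2c_1^2r_2^{2K}+4p'-4\omega_K>\beta^j,\tag{3.8}$$

$$h\varphi(p_K)>3,\qquad \varphi(p)\ge\nu_1\kappa_1-\nu_2>0\quad\text{if }l\ge1.\tag{3.9}$$

Direct calculation also gives

$$\langle Ap,p-p_0\rangle\ge-\tfrac14(\kappa_1+\kappa_2)>-1,\qquad\langle Ap,\nu^\perp\rangle<0.\tag{3.10}$$

Put $q=p_0+R\nu^\perp$, so that $\varphi(q)=0$. By the last inequality, we can fix $R>0$ so large that every point $p$ of phase 2 satisfies

$$\langle\nu-Ap,\ tq+(1-t)\bar p-p\rangle>0\qquad\big(\tau(1-\beta)\le t\le1,\ |\bar p|\le2\big).\tag{3.11}$$

Now complete the period by setting $y=x=q$ in phases 3 and 4, and $y=x=p_0$ in phases 5 and 1. While $x$ is held constant, (3.2) multiplies the larger distance of the two state vectors from $x$ by at most $\delta$ every two iterations. Hence the affine period map, taken at the start of phase 2, tends to the constant $(p_0,p_0)$ as $\ell\to0$.

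For small $\ell$ there is therefore a periodic run, independent of $\varepsilon$. Its phase 2 tends to the one just studied, and $p_*\to p_K$. By (3.9), all its points $y,x$ satisfy $\varphi\ge0$. So do its points $z,w$, since periodicity and (3.2) give $\min\varphi(z_n)\ge\delta\min\varphi(z_n)$.

Each nonexceptional point of phases 3 and 4 has the form $tq+(1-t)\bar p$ in (3.11). Each point of phases 5 and 1 is within $O(\delta^{J_1/2})$ of the segment $[p_0,q]$. Thus, for small $\ell$, the second coordinates have the following properties.

- **(B1)** $h\langle\nu-Ap,p_*-p\rangle>\beta^j$ in iteration $j$ of phase 2.
- **(B2)** Let $p$ belong to phase 2. Then $\langle Ap,p-\hat p\rangle>-1$ for $\hat p$ in phases 1 and 5, and $\langle Ap-\nu,p-\hat p\rangle>0$ for nonexceptional $\hat p$ in phases 3 and 4.
- **(B3)** $\varphi\ge0$ at all points, $h\varphi(p_*)>3$, and $\varphi=O(\delta^{J_1/2})$ in phases 1 and 5.

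The two coordinates together satisfy the projection formulas of Algorithm 3.1 with the values in the table. In particular, in phases 3 and 4 the forward step has second coordinate $q-\lambda\nu/\varepsilon$, whose projection is $q$.

**Step 4. Monotonicity and acceptance.** Divide the points into six groups: the exceptional point, and the remaining points of each phase. Within a group, $B_0$ is given by one strongly monotone affine map.

Take points $s=(\zeta,p)$ and $\hat s=(\hat\zeta,\hat p)$ in different groups. As $\varepsilon\to0$, the pairing $\langle B_0s-B_0\hat s,s-\hat s\rangle$ tends to

$$\Pi=a|\zeta-\hat\zeta|^2+h\langle\phi-\hat\phi,p-\hat p\rangle,$$

with the additional term $\langle e,\hat\zeta-\zeta_*\rangle$ if $s$ is exceptional. Here $\phi=0$ in phases 1 and 5, $\phi=Ap$ in phase 2, and $\phi=\nu$ in phases 3 and 4. For small $\ell$, we have $\Pi>0$ in every case.

1. *Neither point is exceptional or in phase 2.* By (A4) and (B3), $\Pi\ge a\ell^{2N}-O(\delta^{J_1/2})>0$, since $J_1$ has order $1/\ell$.
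2. *One is in phase 2 and neither is exceptional.* By (A1) and (B2), $\Pi>ad_0^2-h=0$.
3. *$s$ is exceptional and $\hat s$ is in iteration $j$ of phase 2.* By (A2), (A3) and (B1), $\Pi>\beta^j-|e|\beta^j\ge0$.
4. *$s$ is exceptional and $\hat s$ is in phase 3 or 4.* Here $\phi=\hat\phi$, and (A2) gives $\Pi>0$.
5. *$s$ is exceptional and $\hat s$ is in phase 1 or 5.* By (A2) and (B3), $\Pi>3-O(\delta^{J_1/2})-1>0$.

Fix such an $\ell$. For small $\varepsilon>0$, different groups are then disjoint, and $B_0$ is well defined and strictly monotone on the finite set of points.

The test (3.1) also holds strictly for small $\varepsilon$. In phase 2 this follows from $\max\{\varepsilon|M|,\kappa_1,\kappa_2\}<\theta$. In the other phases the term $\nu/\varepsilon$ is absent or cancels in differences, so the coordinate $p$ contributes only $O(\sqrt\varepsilon)$ to either side. In the coordinate $\zeta$ the test is strict at $\varepsilon=0$, by $|M|<\theta/2$ and (A2). Fix $\varepsilon$ accordingly. Note that $w_n\ne y_n$ and $y_n\ne x_{n+1}$ throughout.

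**Step 5. A fifth coordinate.** Append an unconstrained real coordinate with unit vector $\mathbf e_5$. Give it the value $0$ at $w_n,x_{n+1}$ and a small value $\upsilon>0$ at $y_n$. Give $B_0$ the fifth component $-\upsilon/\lambda_n$ at $w_n,x_{n+1}$ and $\upsilon/\lambda_n$ at $y_n$.

The recursion still holds, and (3.1) stays strict for small $\upsilon$. The new contribution to each pairing is nonnegative, and it is positive if the fifth coordinates differ. Coinciding points lie in the same group and so receive the same value.

We now have a strictly monotone map $B_0$ on a finite subset $S$ of a half-space in a five-dimensional Euclidean space. A trial stepsize $\lambda>\lambda_n$ sends $w_n$ to a point with fifth coordinate

$$\upsilon\lambda/\lambda_n\ge\upsilon/\rho.\tag{3.12}$$

**Step 6. The operator.** Translate $C$ so that the point in the hypothesis is $0$, with tangent cone $\mathcal T$. Move the origin of our five-dimensional space to the boundary point $(0,p_0,0)$. Embed this space isometrically in the span of $\mathcal T$ so that the two inner normals agree. On the embedded space, $P_{\mathcal T}$ is the projection used above.

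Choose $\kappa_0\in(0,1)$ such that $B_0-\kappa_0I$ is still strictly monotone on $S$. Choose $\upsilon'\in(\upsilon,\upsilon/\rho)$. Let $r_0>0$ be so small that the closed balls of radius $r_0$ about the points of $S$ are disjoint, and that $\upsilon+r_0<\upsilon'<\upsilon/\rho-r_0$.

Define $G=B_0s-\kappa_0s$ on the ball about $s$. Since $S$ is finite, for small $r_0$ there is $c_2>0$ such that

$$\langle Gx-Gx',x-x'\rangle\ge c_2\|Gx-Gx'\|^2$$

on the union of the balls. Equivalently, $I-2c_2G$ is nonexpansive there. By Lemma 2.1(iii), $G$ extends to $H$ with the same inequality. For $\Lambda>0$ put

$$Bx=\kappa_0x+Gx+\Lambda\max\{0,\langle x,\mathbf e_5\rangle-\upsilon'\}\,\mathbf e_5.$$

This operator is strongly monotone and Lipschitz. On the ball about $s$ it equals $B_0s+\kappa_0(x-s)$. We take $r_0$ small enough that (3.1) remains true when the three points of an iteration move within their balls. The $\zeta$-component of $B_0s$ never vanishes, so we may also require

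$$\|s-P_{\mathcal T}(s-B_0s)\|>2r_0\qquad(s\in S).\tag{3.13}$$

By (2.1), we can fix $t$ so large that

$$\|P_{tC}(x-\lambda Bx)-P_{\mathcal T}(s-\lambda B_0s)\|\le(1-\lambda\kappa_0)r_0+\varepsilon\kappa_0r_0\le r_0\tag{3.14}$$

whenever $s\in S$, $\|x-s\|\le r_0$, and $\lambda\in[\varepsilon,1]$ is a power of $\rho$. We also require each state vector of the cycle to be at distance less than $r_0$ from $tC$. These choices do not depend on $\Lambda$.

Run Algorithm 3.1 on $tC$. Suppose that both state vectors are within $r_0$ of those of the cycle at iteration $n$. Then the point $w$ lies in its ball.

Consider a trial stepsize $\lambda>\lambda_n$, with trial points $\hat y,\hat x$. By (3.12) and (3.14), $\hat y$ lies in a bounded set independent of $\Lambda$, and its fifth coordinate is at least $\upsilon/\rho-r_0>\upsilon'$. Hence $\|B\hat y-Bw\|\to\infty$ uniformly as $\Lambda\to\infty$. On the other hand,

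$$\|\hat x-\hat y\|\le\|\hat y-w\|+\lambda\|B\hat y-Bw\|.$$

Since $\theta<1/2$, acceptance would imply $\lambda\|B\hat y-Bw\|\le2\|\hat y-w\|$. For one sufficiently large $\Lambda$, every such trial is therefore rejected.

At the stepsize $\lambda_n$, two applications of (3.14) put $y$ and $x$ in their balls, so this stepsize is accepted. By (3.2), the next state is again within $r_0$ of that of the cycle. By induction, the run follows the cycle forever. This applies to an open set of initial data, which meets $(tC)^4$: take $w_0=x_1$ and $w_{-1}=x_0$ in $tC$ near the two state vectors.

The balls are disjoint and weakly closed, and $\{x_n\}$ visits at least two of them infinitely often. This proves (i) and (ii). By (3.13) and (3.14), no ball contains a fixed point of $P_{tC}(I-B)$, which proves (iii).

Finally, replacing $B$ by $x\mapsto t^{-1}B(tx)$ transfers the example from $tC$ to $C$. If $C$ is a half-space, then $tC=\mathcal T$, and the cycle itself is a run. □

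## 4. CONVERGENCE WITHOUT A BOUNDARY OR WITHOUT RESTARTS

We now show that, for suitable parameters, both features of the example are needed. We consider runs that do not stop, since the others end at a solution. Put

$$\Gamma=(1-\delta)\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}\le1-\delta.$$

This quotient and the energy used below come from the analysis of relaxed inertial methods [1, 2]. For $\alpha=0$ and a fixed stepsize, the mechanism in part (i) is that of [10].

**Proposition 4.1.** *Assume* (I) *and* (II)*, and let the initial points lie in $C$. Then $\{x_n\}$ converges weakly to a point of $\Omega$ in each of the following cases.*

(i) *$C$ is an affine subspace and $\Gamma<(2-\mu^2)/(4-\mu^2)$.*

(ii) *$\Gamma<1/2$, the tolerance $\mu$ is smaller than a positive number depending only on $\alpha,\delta$, and for $n\geq2$ the search starts at $\lambda_{n-1}$ instead of $\sigma$.*

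*Both inequalities for $\Gamma$ hold whenever $\delta\ge2/3$.*

*Proof.* Translate an arbitrary solution to $0$. Write $\Delta z_n=z_n-z_{n-1}$, and similarly for other sequences. Set

$$u_n=w_n-y_n,\qquad v_n=y_n-x_{n+1},\qquad d_n=u_n+v_n,$$
$$e_n=\lambda_n(Bw_n-By_n),\qquad e_n'=\lambda_n(By_n-Bx_{n+1}).$$

All iterates lie in $C$, where $\langle Bx,x\rangle\ge0$. From $\|v_n\|\le\|u_n\|+\|e_n\|$ and (3.1),

$$\|e_n\|+\|e_n'\|\le4\theta\|u_n\|,\qquad\|v_n\|\le(1+4\theta)\|u_n\|.\tag{4.1}$$

Let $\bar z_n=(z_n+\beta z_{n-1})/(1+\beta)$ and

$$E_n=\|z_n\|^2+\beta\|z_{n-1}\|^2-\frac{\beta(1-\beta)}{1+\beta}\|\Delta z_n\|^2=(1+\beta)\|\bar z_n\|^2+\frac{\beta^2}{1+\beta}\|\Delta z_n\|^2.$$

By (3.2),

$$\Delta z_{n+1}=-\beta\Delta z_n-\tau d_n,\tag{4.2}$$

$$\|z_{n+1}\|^2=(1-\beta)\|z_n\|^2+\beta\|z_{n-1}\|^2-\beta(1-\beta)\|\Delta z_n\|^2-2\tau\langle d_n,w_n\rangle+\tau^2\|d_n\|^2.$$

From (4.2), $\tau^2\|d_n\|^2\le(1+\beta)(\|\Delta z_{n+1}\|^2+\beta\|\Delta z_n\|^2)$. Multiplying this by $\beta(1-\beta)/(1+\beta)^2$ and adding it to the last identity, we obtain

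$$E_{n+1}\le E_n-2\tau\langle d_n,w_n\rangle+\tau\Gamma\|d_n\|^2.\tag{4.3}$$

We show in each case that $\sum\|u_n\|^2<\infty$ and that $E_n$ converges.

*Case (i).* Now $C$ is a linear subspace, $u_n=\lambda_nP_CBw_n$ and $v_n=\lambda_nP_CBy_n$. Hence $\langle u_n,w_n\rangle\ge0$ and $\langle v_n,y_n\rangle\ge0$. By (3.1),

$$\|u_n-v_n\|^2\le\theta^2(\|u_n\|+\|v_n\|)^2\le\theta^2\big(\|d_n\|^2+\|u_n-v_n\|^2\big).$$

It follows that $\|u_n\|\le\|d_n\|$ and

$$2\langle d_n,w_n\rangle\ge2\langle u_n,v_n\rangle\ge\frac{2-\mu^2}{4-\mu^2}\|d_n\|^2.$$

Both assertions now follow from (4.3).

*Case (ii).* The stepsizes are nonincreasing, lie on a geometric grid and are bounded away from zero, so they are eventually constant. After renumbering and rescaling $B$, assume $\lambda_n=1$. Since the run depends only on the state, we may also assume $x_0=z_0$ and $x_1=z_1$.

Put $\xi_k=Bx_k$ for $k=0,1$, and $\xi_{n+1}=v_n-e_n'$. Then

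$$\xi_k\in(B+N_C)x_k,\qquad u_n-e_n\in(B+N_C)y_n.$$

Below, $c$ denotes constants depending only on $\alpha,\delta$, while $c'$ may also depend on the run. By (3.2), $w_n=\sum_{k=0}^n\pi_{nk}x_k$ is a convex combination with $\pi_{nk}\le c\,\delta^{(n-k)/2}$.

The projection inequalities give $\langle u_n,y_n\rangle\ge\langle Bw_n,y_n\rangle\ge-\langle Bw_n,u_n\rangle$ and, likewise, $\langle v_n,x_{n+1}\rangle\ge-\langle By_n,v_n\rangle$. With (4.1), this yields

$$\langle d_n,w_n\rangle\ge(1-c\theta)\|u_n\|^2+\langle\xi_{n+1}-Bx_{n+1},d_n\rangle.$$

By monotonicity, $\langle Bx_{n+1},x_k-x_{n+1}\rangle\le\langle\xi_k,x_k-x_{n+1}\rangle$. Averaging with the weights $\pi_{nk}$, we get

$$\langle d_n,w_n\rangle\ge(1-c\theta)\|u_n\|^2-Q_n,\qquad Q_n=\sum_{k=0}^n\pi_{nk}\langle\xi_k-\xi_{n+1},x_k-x_{n+1}\rangle\ge0.\tag{4.4}$$

Fix $N$ and put $U^2=1+\sum_{n\le N}\|u_n\|^2$. By (4.1) and (4.2), the $\ell^2$ norms over $n\le N$ of $\Delta z_{n+1}$, $\Delta w_n$, $\Delta y_n$ and $\Delta x_{n+1}$ are at most $cU+c'$. For $n\ge2$, monotonicity at consecutive points $y$ and at consecutive points $x$ gives

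$$\|\Delta x_{n+1}\|^2+\|\Delta v_n\|^2\le\|\Delta w_n\|^2+2\|\Delta e_n\|\|\Delta y_n\|+2\|\Delta e_n'\|\|\Delta x_{n+1}\|.$$

Convexity of the squared norm gives

$$\|\Delta z_{n+1}\|^2\le\delta\|\Delta w_n\|^2+\tau\|\Delta x_{n+1}\|^2,\qquad\|\Delta w_n\|^2\le(1-\beta)\|\Delta z_n\|^2+\beta\|\Delta z_{n-1}\|^2.$$

We combine these three inequalities and sum. The terms in $\Delta z$ telescope, leaving $\sum_{n\le N}\|\Delta v_n\|^2\le c\theta U^2+c'$. By (4.1), a bound of the same form holds for $\Delta\xi_{n+1}$.

A difference at lag $j$ has $\ell^2$ norm at most $j$ times that at lag one. Since $\sum j^2\delta^{j/2}<\infty$, the Cauchy–Schwarz inequality gives

$$\sum_{n\le N}Q_n\le c\sqrt\theta\,U^2+c'U.$$

Summing (4.3) and using (4.1) and (4.4), we arrive at

$$(2-4\Gamma-c\sqrt\theta)\,U^2\le c'U.$$

For small $\theta$, depending only on $\alpha,\delta$, this bounds $U$ independently of $N$. Thus $\sum\|u_n\|^2$ and $\sum Q_n$ are finite, and $E_n$ converges by (4.3) and (4.4).

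In both cases, (4.2) gives $\Delta z_n\to0$. Hence $x_n-\bar z_n\to0$ and $\|x_n\|$ converges. Moreover, $(v_n-e_n')/\lambda_n\in(B+N_C)x_{n+1}$ tends to $0$. Parts (i) and (ii) of Lemma 2.1 finish the proof. □

**Corollary 4.1.** *Let $\Gamma<(2-\mu^2)/(4-\mu^2)$, which holds in particular if $\delta\ge2/3$. Let $C$ be a closed convex set of finite dimension at least five. The following are equivalent.*

(i) *Algorithm 3.1 converges weakly to a solution for every $B$ satisfying* (II) *and all initial points in $C$.*

(ii) *It does so for every strongly monotone Lipschitz $B$ and all initial points in $C$.*

(iii) *$C$ is an affine subspace.*

*Proof.* Proposition 4.1(i) shows that (iii) implies (i), and (i) clearly implies (ii). If $C$ is not affine, its relative boundary is nonempty. Take a relative interior point and a nearest relative boundary point. At the latter point, $C$ has both an inscribed relative ball and a supporting hyperplane in its affine hull. Its tangent cone there is therefore a half-space of a subspace of dimension $\dim C$. By Theorem 3.1, (ii) fails. □

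## 5. CONCLUSIONS

No choice of constant inertia in $(-1,0]$, correction parameter in $(0,1)$ and linesearch parameters extends the convergence theorem of [8] to all strongly monotone Lipschitz variational inequalities. One linear inequality in five variables is enough to produce a cycle. For $\delta\ge2/3$, feasible initial points and constraint sets of finite dimension at least five, the extension holds exactly on affine sets. In that range of $\delta$, a small tolerance and a search started at the previous stepsize restore convergence on every closed convex set.

Our operator is nonlinear and depends on the parameters, and we have not estimated its Lipschitz constant. We leave open whether the failure can occur for $\delta\geq 2/3$ with an affine operator or in dimension below five. We also do not treat variable inertia.

## REFERENCES

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

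[2] Attouch, H.; Cabot, A. Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. *Appl. Math. Optim.* **80** (2019), 547–598.

[3] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Second edition. Springer, 2017.

[4] Bello Cruz, J. Y.; Nghia, T. T. A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

[5] Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* **7** (2023).

[6] Ha, J.; Kim, G. On convergence of Lookahead in smooth games. *Proceedings of AISTATS*, 2022.

[7] Izuchukwu, C.; Shehu, Y.; Yao, J.-C. Convergence results for proximal point algorithm with inertial and correction terms. *Appl. Anal.* **104** (2025), 1732–1752.

[8] Kesornprom, S.; Cholamjiak, P.; Suantai, S. Accelerated forward-backward algorithm based on inertial and correction terms with linesearch for solving convex minimization problem and its application. *Carpathian J. Math.* **42** (2026), no. 2, 339–353.

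[9] Muñoz García, F.; Roldán, F. Forward-reflected-backward algorithm with linesearch. arXiv:2607.20113, 2026.

[10] Pethick, T.; Xie, W.; Cevher, V. Stable nonconvex-nonconcave training via linear interpolation. *Advances in Neural Information Processing Systems* **36** (2023). arXiv:2310.13459.

[11] Ryu, E. K.; Taylor, A. B.; Bergeling, C.; Giselsson, P. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **30** (2020), 2251–2271.

[12] Sanyal, A.; Sidahmed, B. A. M.; Burkholz, R.; Chavdarova, T. Frequency-based hyperparameter selection in games. arXiv:2601.18409, 2026.

[13] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[14] Valentine, F. A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* **67** (1945), 83–93.
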